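\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\ropt}{r_{\mathtt{opt}}}
\newcommand{\Xopt}{X_{\mathtt{opt}}}

\title{A Pigeonhole Proof for Randomized Greedy\\ $k$-Center Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the randomized greedy algorithm for {\em $k$-center clustering with outliers}, which repeatedly samples centers from the $(1+\epsilon)z$ farthest points. Ding, Huang, Liu, Yu, and Wang proved that it reaches twice the optimal radius with probability at least $1-2\eta$ after $O(k+\ln\frac1\eta)$ rounds. Their proof uses a super-martingale and the Azuma-Hoeffding inequality. We prove the theorem in two short paragraphs, from Markov's inequality and the pigeonhole principle. The algorithm is unchanged, and the proof shows that $2k$ rounds suffice for every $\eta$. We also derive their coreset theorems for doubling metrics and for distributed data.
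\end{abstract}

\section{Introduction}

In {\em $k$-center clustering with outliers}, one has to cover all but $z$ of $n$ given points by $k$ balls whose common radius is as small as possible. For $z=0$, the farthest-point rule of \citet{Gon85} gives a $2$-approximation. Its analysis is a pigeonhole argument: among any $k+1$ points, two share an optimal cluster. For $z>0$ the rule fails, because it may spend its centers on outliers.

\citet{DYW19} repaired the rule by drawing, in each round, a small random sample from the $(1+\epsilon)z$ farthest points. The main theorem of \citet[Section~3.1]{DHLYW23} says that after
\begin{equation}\label{for-t}
t=\frac{ck}{1-\eta}\quad\text{rounds, where}\quad c=2+\frac{2}{k(1-\eta)}\ln\frac1\eta,
\end{equation}
with probability at least $1-2\eta$, all but $(1+\epsilon)z$ points are within twice the optimal radius of a sampled point. Their coresets for doubling metrics and distributed data are built on this theorem.

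Both papers track the number of optimal clusters that the sample has met. They show that in each round either the solution is already good, or this number is likely to grow. Following \citet{ADK09}, they then form a super-martingale and apply the Azuma-Hoeffding inequality. The first round, and the case in which every cluster has been met, are treated separately. It is natural to ask whether an argument as short as Gonzalez's would do.

\subsection{Our Contributions}

\textbf{(1)} We prove the theorem for every $t\ge 2k$, which includes the value (\ref{for-t}) (Section~\ref{sec-greedy}). The idea is to \textbf{count the rounds that draw any inlier, whether or not its cluster is new}. This event has probability at least $1-\eta$ in every state of the algorithm, so there are no cases to distinguish. By Markov's inequality, which needs no independence, it probably occurs in more than $k$ rounds. Some cluster is then drawn in two different rounds. The earlier analysis regards such a repetition as a lack of progress; in ours, it is the certificate that the radius is small. Table~\ref{tab-compare} compares the analyses.

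\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Analysis} & \textbf{Rounds} & \textbf{Success Probability} & \textbf{Tail Bound}\\ \hline
\citet{DYW19} & $\frac{k+\sqrt k}{1-\eta}$ & $(1-\eta)(1-e^{-(1-\eta)/4})$ & Azuma-Hoeffding\\ \hline
\citet{DHLYW23} & $\frac{2k}{1-\eta}+\frac{2\ln(1/\eta)}{(1-\eta)^2}$ & $1-2\eta$ & Azuma-Hoeffding\\ \hline
Theorem~\ref{the-main} & any $t\ge 2k$ & $1-2\eta$ & Markov\\ \hline
\end{tabular}
\caption{Three analyses of Algorithm~\ref{alg-greedy}.}
\label{tab-compare}
\end{table}

\textbf{(2)} As applications, we recover the coreset of \citet{DHLYW23} for doubling metrics (Section~\ref{sec-coreset}) and its distributed version (Section~\ref{sec-distributed}). For the latter, the error improves from $2\mu$ to $\mu$, and the failure probability with $s$ sites from $2s(2+\log_2z)\eta$ to $2s\eta$. The proof of the main theorem does not depend on these two sections. We do not treat their results on sublinear time, uniform sampling, or unknown doubling dimension.

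\subsection{Other Related Works}

\textbf{Clustering with outliers.} With exactly $k$ centers and $z$ outliers, \citet{CKMN01} obtained the ratio $3$, and \citet{CGK16} obtained the ratio $2$ by linear programming. \citet{BVX19} independently proposed a related sampling algorithm with ratio $2+\delta$. \citet{FNRS26} gave a nearly-linear time implementation of the approach of \citet{DYW19} on graphs, with ratio $2+\epsilon$. For $k$-means with outliers, \citet{GR20} also count newly covered clusters and apply a concentration bound.

\textbf{Coresets.} \citet{CPP19} constructed coresets for the problem in doubling metrics. The method of dividing an outlier budget among sites is due to \citet{GLZ17}. A deterministic two-round coreset construction was given by \citet{dBBM23}. Our Claim~\ref{cla-move} and the threshold argument of Section~\ref{sec-distributed} are counterparts of their Lemmas~3 and~8, and we claim no novelty for those two steps.

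\section{Preliminaries}

Let $(X,\dd)$ be a metric on $n$ vertices, let $k\ge1$ and $1\le z<n$ be integers, and put $\gamma=z/n$. We write $\dd(p,A)=\min_{a\in A}\dd(p,a)$. The notation follows \citet{DHLYW23}.

\begin{definition}[Clustering Cost]
For $\epsilon\ge0$ and a nonempty set $A$ of centers, $\phi_\epsilon(X,A)$ is the least $r\ge0$ such that at most $(1+\epsilon)z$ vertices $p\in X$ have $\dd(p,A)>r$. In a weighted set, vertices are counted with their weights. The optimal radius $\ropt$ is the minimum of $\phi_0(X,H)$ over the sets $H\subseteq X$ of $k$ centers.
\end{definition}

Fix optimal centers, and let $\Xopt$ consist of the $n-z$ vertices nearest to them. These vertices are the {\em inliers}, and the others are the {\em outliers}. Assigning each inlier to a nearest center splits $\Xopt$ into clusters $C_1,\dots,C_k$, each of diameter at most $2\ropt$.

The next two definitions are needed only for the applications.

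\begin{definition}[Coreset]
For $\mu\in(0,1)$, a weighted set $S\subseteq X$ is a $\mu$-coreset if $|\phi_0(S,H)-\phi_0(X,H)|\le\mu\,\phi_0(X,H)$ for every set $H\subseteq X$ of $k$ centers.
\end{definition}

\begin{definition}[Doubling Dimension]
A metric has doubling dimension at most $\rho$ if each of its balls can be covered by at most $2^\rho$ of its balls of half the radius.
\end{definition}

\textbf{Outline.} Section~\ref{sec-greedy} contains the whole proof of the main theorem. Sections~\ref{sec-coreset} and~\ref{sec-distributed} apply it to coresets.

\section{The Randomized Greedy Algorithm}
\label{sec-greedy}

Algorithm~\ref{alg-greedy} is Algorithm~1 of \citet{DHLYW23}, with the roundings made explicit. Ties are broken arbitrarily. We assume $(1+\epsilon)z<n$, since otherwise every vertex may be discarded.

\begin{algorithm}[ht]
\caption{Randomized Greedy Selection \citep{DYW19,DHLYW23}}
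\label{alg-greedy}
\textbf{Input:} $(X,\dd)$ and $z$; parameters $\epsilon>0$, $\eta\in(0,1/2)$, and $t\in\mathbb Z^+$.

Start from $E_0=\emptyset$. In round $j=1,\dots,t$:
\begin{enumerate}
\item If $j=1$, let $Q_j=X$ and $\tau_j=1-\gamma$. Otherwise, let $Q_j$ consist of the $\lceil(1+\epsilon)z\rceil$ vertices farthest from $E_{j-1}$, and let $\tau_j=\frac{\epsilon}{1+\epsilon}$.
\item Draw $\lceil\frac1{\tau_j}\ln\frac1\eta\rceil$ vertices of $Q_j$ uniformly and independently. Add them to $E_{j-1}$ to form $E_j$.
\end{enumerate}
\textbf{Output:} $E=E_t$.
\end{algorithm}

\subsection{$(2,O(\frac1\epsilon))$-Approximation}

\begin{theorem}\label{the-main}
Let $\epsilon>0$, $\eta\in(0,1/2)$, and $t\ge2k$. With probability at least $1-2\eta$, the output of Algorithm~\ref{alg-greedy} satisfies $\phi_\epsilon(X,E)\le2\ropt$.
\end{theorem}

The value (\ref{for-t}) exceeds $2k$, so Theorem~\ref{the-main} contains the theorem of \citet{DHLYW23}.

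\begin{proof}
Call a round a {\em hit} if it draws an inlier, and a {\em miss} otherwise. There are only $z$ outliers, so whatever happened before round $j$, the inliers form at least a $\tau_j$ fraction of $Q_j$. Round $j$ is therefore a miss with probability at most $(1-\tau_j)^{\ln(1/\eta)/\tau_j}\le\eta$, and the expected number of misses is at most $\eta t$. By Markov's inequality, with probability at least $1-2\eta$ there are fewer than $t/2$ misses, and hence more than $t/2\ge k$ hits.

Suppose there are more than $k$ hits. By the pigeonhole principle, two rounds $i<j$ draw vertices $p$ and $q$, respectively, from the same cluster. Then $\dd(q,E_{j-1})\le\dd(q,p)\le2\ropt$. Since $q\in Q_j$, every vertex that is farther from $E_{j-1}$ than $q$ lies in $Q_j\setminus\{q\}$, a set of at most $(1+\epsilon)z$ vertices. Thus $\phi_\epsilon(X,E)\le\phi_\epsilon(X,E_{j-1})\le2\ropt$.
\end{proof}

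\textbf{Size and time complexity.} Since $1-\gamma>\frac\epsilon{1+\epsilon}$, each round draws at most $m=\lceil\frac{1+\epsilon}\epsilon\ln\frac1\eta\rceil$ vertices. Updating the distances takes $O(mn)$ time per round, and $Q_j$ is found by linear time selection \citep{BFPRT73}. So $|E|\le tm$, and the total time is $O(tmn)$. For $t=2k$, $\epsilon\le1$, and constant $\eta$, this is $O(k/\epsilon)$ centers in $O(kn/\epsilon)$ time.

\begin{remark}
\textbf{(1)} The proof applies verbatim in $\mathbb R^D$ with unrestricted centers, where the clusters still have diameter at most $2\ropt$. It also covers larger samples and sampling without replacement, which only make a miss less likely.

\textbf{(2)} An exponential tail needs no martingale either. Any $t-k$ specified rounds all miss with probability at most $\eta^{t-k}$. By the union bound, the failure probability is at most $\binom tk\eta^{t-k}$, which is at most $(4\eta)^k$ for $t=2k$.
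\end{remark}

The proof never uses the optimality of the clusters. It uses only their number, their diameters, and the number of vertices outside them. It therefore also gives the following statement. Here we allow $z=0$, in which case $Q_j$ is taken to be a single farthest vertex for $j\ge2$ and every round is a hit.

\begin{corollary}\label{cor-cover}
Suppose that at most $l$ sets of diameter at most $\delta$ cover all but at most $z$ vertices of $X$. If $t\ge2l$, then $\phi_\epsilon(X,E)\le\delta$ with probability at least $1-2\eta$.
\end{corollary}

\subsection{$2$-Approximation for Constant $k$}

The same pigeonhole step gives the single-criterion result of \citet[Section~3.2]{DHLYW23}.

\begin{corollary}
Run Algorithm~\ref{alg-greedy} for $k$ rounds, drawing only one vertex per round. Then $\phi_\epsilon(X,E)\le2\ropt$ with probability at least $(1-\gamma)(\frac\epsilon{1+\epsilon})^{k-1}$.
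\end{corollary}

\begin{proof}
All $k$ rounds are hits with probability at least $\tau_1\cdots\tau_k$. The set $Q_{k+1}$ has more than $z$ vertices, so it contains an inlier; regard this inlier as drawn in round $k+1$. The second paragraph of the proof of Theorem~\ref{the-main} gives $\phi_\epsilon(X,E_{j-1})\le2\ropt$ for some $j\le k+1$, and $E_{j-1}\subseteq E_k$.
\end{proof}

\section{Coreset in Doubling Metrics}
\label{sec-coreset}

We work in the setting of \citet[Section~4.2]{DHLYW23}, which leaves the outliers unrestricted.

\begin{assumption}\label{ass-doubling}
The metric $(\Xopt,\dd)$ has doubling dimension at most $\rho$, and $\mu\in(0,1)$ is such that $\log_2\frac2\mu$ is an integer.
\end{assumption}

Each nonempty cluster lies in a ball of radius $\ropt$ around its center, which is an inlier. Halving the radius $\log_2\frac2\mu$ times shows that
\begin{equation}\label{for-cover}
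\Xopt\text{ is covered by at most }l=(2/\mu)^\rho k\text{ sets of diameter at most }\mu\ropt.
\end{equation}

\begin{algorithm}[ht]
\caption{Coreset Construction \citep{DHLYW23}}
\label{alg-coreset}
\textbf{Input:} $(X,\dd)$ and $z$; parameters $\eta\in(0,1/2)$ and $t\in\mathbb Z^+$.
\begin{enumerate}
\item If $n\le2z$, return $X$ with unit weights and $\tilde r=0$.
\item Run Algorithm~\ref{alg-greedy} with $\epsilon=1$, and put $\tilde r=\phi_1(X,E)$.
\item Let $f(p)$ be a vertex of $E$ nearest to $p$ if $\dd(p,E)\le\tilde r$, and let $f(p)=p$ otherwise.
\end{enumerate}
\textbf{Output:} the radius $\tilde r$ and the set $S=f(X)$, in which $q$ has weight $|f^{-1}(q)|$.
\end{algorithm}

\begin{theorem}\label{the-coreset}
Under Assumption~\ref{ass-doubling}, let $t\ge2l$. Algorithm~\ref{alg-coreset} takes $O(nt\ln\frac1\eta)$ time and outputs at most $2z+t\lceil2\ln\frac1\eta\rceil$ vertices. With probability at least $1-2\eta$, they form a $\mu$-coreset.
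\end{theorem}

\citet{DHLYW23} choose $t=\frac{cl}{1-\eta}$, which gives their size $2z+O\big((\frac2\mu)^\rho(k+\ln\frac1\eta)\ln\frac1\eta\big)$.\footnote{They write $\ln\frac1{2\eta}$ for $\ln\frac1\eta$. The two have the same order when $\eta$ is bounded away from $1/2$.} The choice $t=\lceil2l\rceil$ replaces $k+\ln\frac1\eta$ by $k$. The proof uses one standard fact.

\begin{claim}\label{cla-move}
If $f:X\to X$ moves every vertex by at most $\mu\ropt$, then $S=f(X)$, weighted by the sizes of the preimages, is a $\mu$-coreset.
\end{claim}

\begin{proof}
The costs $\phi_0(X,H)$ and $\phi_0(S,H)$ are the $(z+1)$-th largest entries of the lists $(\dd(p,H))_{p\in X}$ and $(\dd(f(p),H))_{p\in X}$. Corresponding entries differ by at most $\mu\ropt$. Hence the two costs differ by at most $\mu\ropt\le\mu\,\phi_0(X,H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-coreset}]
The case $n\le2z$ is trivial. Otherwise, at most $2z$ vertices are farther than $\tilde r$ from $E$, so the size and time follow from Section~\ref{sec-greedy}. By (\ref{for-cover}) and Corollary~\ref{cor-cover}, $\tilde r\le\mu\ropt$ with probability at least $1-2\eta$. Since $f$ moves every vertex by at most $\tilde r$, Claim~\ref{cla-move} applies.
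\end{proof}

\section{Coreset for Distributed Data}
\label{sec-distributed}

Now let $X=X_1\sqcup\dots\sqcup X_s$ be stored at $s\ge2$ sites, each connected to a central server. Let $\Gamma$ consist of $0$, $z$, and the powers $2,4,8,\dots$ not exceeding $z$, so that $|\Gamma|\le2+\log_2z$. Algorithm~\ref{alg-distributed} is the protocol of \citet[Section~5]{DHLYW23}. We spell out how the radii are made monotone, and we write its two rules for choosing $z_i$ as one. Pairs are ordered lexicographically.

\begin{algorithm}[ht]
\caption{Two-Round Coreset Construction \citep{DHLYW23}}
\label{alg-distributed}
\textbf{Input:} $X_1,\dots,X_s$ and $z$; parameters $\eta\in(0,1/2)$ and $t\in\mathbb Z^+$.
\begin{enumerate}
\item For each $q\in\Gamma$ in increasing order, site $i$ runs Algorithm~\ref{alg-coreset} on $X_i$ with $q$ in place of $z$, obtaining a radius $h_i(q)$ and a set $S_{i,q}$. If the radius exceeds the preceding one, it reuses the preceding radius and set instead. It sends the radii to the server.
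\item Extend $h_i$ to $\{0,\dots,z\}$ by rounding the argument down to $\Gamma$. The server broadcasts the $(2z+1)$-th largest of the $s(z+1)$ pairs $(h_i(q),i)$, counted with multiplicity. Call it $(\theta,i_0)$.
\item Site $i$ lets $z_i$ be the least $q$ with $(h_i(q),i)\preceq(\theta,i_0)$, or $z_i=z$ if there is none. In both cases $z_i\in\Gamma$. It sends $S_{i,z_i}$ to the server.
\end{enumerate}
\textbf{Output:} $S=\bigcup_iS_{i,z_i}$.
\end{algorithm}

\begin{theorem}\label{the-distributed}
Under Assumption~\ref{ass-doubling}, let $t\ge2l$. With probability at least $1-2s\eta$, Algorithm~\ref{alg-distributed} returns a $\mu$-coreset. The sites send at most $4z+st\lceil2\ln\frac1\eta\rceil$ weighted points in total, and site $i$ takes $O(|\Gamma|\,|X_i|\,t\ln\frac1\eta)$ time.
\end{theorem}

Setting $t=\frac{cl}{1-\eta}$ gives the communication and time bounds of \citet{DHLYW23}. As in their statement, the count is of points; the first round also exchanges $O(s|\Gamma|)$ numbers.

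\begin{proof}
After Step~1, $h_i$ is non-increasing. For $q\in\Gamma$, the set $S_{i,q}$ has at most $2q+t\lceil2\ln\frac1\eta\rceil$ vertices and arises by moving each vertex of $X_i$ by at most $h_i(q)$. Every pair $(h_i(q),i)$ with $q<z_i$ is strictly larger than $(\theta,i_0)$, so $\sum_iz_i\le2z$. This bounds the number of points. The time is that of $|\Gamma|$ runs of Algorithm~\ref{alg-coreset}.

Let $q_i$ be the least element of $\Gamma$ with $q_i\ge|X_i\setminus\Xopt|$. Then $q_i\le2|X_i\setminus\Xopt|$, so $\sum_iq_i\le2z$. The sets in (\ref{for-cover}), restricted to $X_i$, cover all but at most $q_i$ of its vertices. By Corollary~\ref{cor-cover} and the union bound, with probability at least $1-2s\eta$ we have $h_i(q_i)\le\mu\ropt$ for all $i$.

In this event, $h_i(q)>\mu\ropt$ is possible only for $q<q_i$, that is, for at most $2z$ pairs. Hence $\theta\le\mu\ropt$. For each $i$, either $h_i(z_i)\le\theta$ or $z_i=z\ge q_i$, and in both cases $h_i(z_i)\le\mu\ropt$. Claim~\ref{cla-move} completes the proof.
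\end{proof}

\section{Future Work}

The proof of Theorem~\ref{the-main} works because a single repeated cluster bounds the $k$-center cost. For $k$-median and $k$-means the cost is a sum, and one repetition gives no such bound. It would be interesting to know whether many repetitions can play the same role in the analysis of adaptive sampling for those objectives.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2009)]{ADK09}
A.~Aggarwal, A.~Deshpande, and R.~Kannan. Adaptive sampling for $k$-means clustering. In {\em APPROX-RANDOM}, pages 15--28, 2009.

\bibitem[Bhaskara et~al.(2019)]{BVX19}
A.~Bhaskara, S.~Vadgama, and H.~Xu. Greedy sampling for approximate clustering in the presence of outliers. In {\em NeurIPS}, 2019.

\bibitem[Blum et~al.(1973)]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan. Time bounds for selection. {\em Journal of Computer and System Sciences}, 7(4):448--461, 1973.

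\bibitem[Ceccarello et~al.(2019)]{CPP19}
M.~Ceccarello, A.~Pietracaprina, and G.~Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. {\em PVLDB}, 12(7), 2019. arXiv:1802.09205.

\bibitem[Chakrabarty et~al.(2016)]{CGK16}
D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. In {\em ICALP}, 2016.

\bibitem[Charikar et~al.(2001)]{CKMN01}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. In {\em SODA}, pages 642--651, 2001.

\bibitem[de~Berg et~al.(2023)]{dBBM23}
M.~de~Berg, L.~Biabani, and M.~Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

\bibitem[Ding et~al.(2019)]{DYW19}
H.~Ding, H.~Yu, and Z.~Wang. Greedy strategy works for $k$-center clustering with outliers and coreset construction. In {\em ESA}, pages 40:1--40:16, 2019. arXiv:1901.08219.

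\bibitem[Ding et~al.(2023)]{DHLYW23}
H.~Ding, R.~Huang, K.~Liu, H.~Yu, and Z.~Wang. Randomized greedy algorithms and composable coreset for $k$-center clustering with outliers. arXiv:2301.02814, 2023.

\bibitem[Forster et~al.(2026)]{FNRS26}
S.~Forster, Y.~Nazari, R.~Rao~K.~N., and A.~Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

\bibitem[Gonzalez(1985)]{Gon85}
T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. {\em Theoretical Computer Science}, 38:293--306, 1985.

\bibitem[Grunau and Rozho\v{n}(2020)]{GR20}
C.~Grunau and V.~Rozho\v{n}. Adapting $k$-means algorithms for outliers. arXiv:2007.01118, 2020.

\bibitem[Guha et~al.(2017)]{GLZ17}
S.~Guha, Y.~Li, and Q.~Zhang. Distributed partial clustering. In {\em SPAA}, 2017. arXiv:1703.01539.

\end{thebibliography}

\end{document}
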